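\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\KP}{\mathsf{KP}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{A Strict Coefficient Hierarchy for Branch-and-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-cut can branch on a single variable, on a sum of variables, or on a general disjunction whose coefficients have magnitude at most $C$. The known sample complexity bound for learning how to branch grows only logarithmically with $C$. In this paper, we ask what a larger $C$ buys, and we prove that every single unit matters. For every $C$, there is a binary integer program with $n$ variables and two constraints that has a tree of size at most $n$ with coefficient bound $C+1$, but needs size $2^{\Omega(n/\log^3(nC))}$ with coefficient bound $C$. The same gap separates coefficients in $\{-1,0,1\}$ from branching on sums of variables. We also determine the cost of small coefficients on random inputs: over a wide range of parameters, the smallest tree for an infeasible knapsack equation with random weights up to $W$ has size $n^{\Theta(\log W/\log(C+1))}$. The same proof shows that Chv\'atal's random knapsack problems need $2^{\Omega(n)}$ nodes even with multivariable branching and all extended cover cuts.
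\end{abstract}

\section{Introduction}

Branch-and-cut (B\&C) solves an integer program (IP) by repeatedly splitting its feasible region and tightening the linear programming (LP) relaxations of the pieces. Before any rule for choosing a split can be tuned, someone has to decide which splits the rule may choose from. Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV} give learning guarantees for increasingly rich choices: single variables, sums of variables (\emph{multivariable branching}~\cite{GS}), and general disjunctions with coefficients in $\{-C,\ldots,C\}$. With $n$ variables and depth $O(n)$, their pseudo-dimension bound is $O(n^2)$ for the first two families and $O(n^2\log C)$ for the last. A richer family therefore costs little in samples. They also observe that the first enlargement can pay off enormously. Jeroslow's IP $2\sum_i x_i=n$, with $n$ odd, needs exponentially many single-variable branches~\cite{Jeroslow} but only one multivariable branch.

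Do the later enlargements pay off as well? That is, does anything change when a multivariable branch may use minus signs, or when the coefficient bound goes from $C$ to $C+1$? One might expect diminishing returns. A vector with entries bounded by $C+1$ is a sum of two vectors with entries bounded by $C$, and when $C$ is large it is almost parallel to one such vector. We show that each of these steps can nevertheless shrink the tree from nearly the largest possible size to linear size.

\subsection{Summary of main contributions}

Our main result, Theorem~\ref{thm:hierarchy}, is a strict hierarchy. For all $n$ and $D\ge1$, it gives a binary IP with two constraints and encoding length polynomial in $n$ whose smallest tree has size
\[
\begin{array}{ll}
\text{at most } n & \text{with coefficients in } \{-D,\ldots,D\},\\[2pt]
2^{\Omega(n/\log^3(nD))} & \text{with coefficients in } \{-D+1,\ldots,D\}.
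\end{array}
\]
The case $D=1$ separates signed disjunctions from multivariable branching, and the case $D=C+1$ separates $C+1$ from $C$. The gap is superpolynomial for all $C\le 2^{n^{1/3-\varepsilon}}$. Every binary IP has a tree with fewer than $2^{n+1}$ nodes, so the exponent is optimal up to the factor $\log^3(nD)$. The lower bound concerns the smallest tree, so it holds however the solver is tuned.

Our second result, Theorem~\ref{thm:random}, shows that small coefficients are costly on typical knapsack constraints too. Replace the unit weights in Jeroslow's IP by random weights from $\{1,\ldots,W\}$. One branch on the weight vector still solves the problem. With coefficient bound $C$, one can instead branch on the base-$(C+1)$ digits of the weights, which takes $n^{O(\log W/\log(C+1))}$ nodes. We prove that this exponent is optimal up to a constant factor over a wide range of $W$ and $C$. For example, if $W$ is a large enough polynomial in $n$, the smallest multivariable tree has size $n^{\Theta(\log n)}$. For the optimization version of the problem, our lower bound also allows any number of valid cuts with coefficients bounded by $C$. This gives exponential lower bounds for Chv\'atal's random knapsacks~\cite{Chvatal} (Corollary~\ref{cor:chvatal}).

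Both results start from a structural property of leaves, proved in Section~\ref{sec:model}. If a leaf contains integer points close to the knapsack hyperplane, then the weight vector is close to the span of the permitted coefficient vectors that are constant on those points. We show that such a span must have large dimension. The points of each leaf then lie in an affine subspace that is too small to hold many of them.

\subsection{Additional related research}

Trees with general disjunctions are also known as Stabbing Planes proofs~\cite{Beame}. Dadush and Tiwari~\cite{DT} showed that coefficients with polynomially many bits always suffice, up to a factor $O(n)$ in tree size. Fleming et al.~\cite{Fleming} proved lower bounds of the form $2^{n^{\Omega(1)}}$ for quasi-polynomially bounded coefficients, and Gl\"aser and Pfetsch~\cite{GP} removed the restriction on coefficients. Earlier lower bounds~\cite{DT,DDM} count how many constraints or points one leaf can account for, and our proofs are of this kind. Basu et al.~\cite{BCDJ} study how tree size depends on the \emph{sparsity} of the disjunctions, and Dey, Mor\'an, and Xu~\cite{DMX} study how well a fixed list of sparse disjunctions can replace all others. We do not restrict sparsity. To our knowledge, no earlier work separates consecutive coefficient bounds on binary IPs.

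For knapsack problems, Chv\'atal~\cite{Chvatal} proved exponential lower bounds for single-variable branching, on both structured and random instances. Gu et al.~\cite{GNS} and Hunsaker and Tovey~\cite{HT} gave instances that stay hard for single-variable branching after simple lifted cover cuts are added. Yang et al.~\cite{YBS} showed that multivariable branching solves a structured class of Chv\'atal's instances with three or seven nodes. On the learning side, Cheng and Basu~\cite{CB} show that local scores can choose exponentially bad actions from a fixed action set, whereas our subject is the action set itself.

\section{Main branching model}\label{sec:model}

In this section we define trees with restricted coefficients and prove the property of their leaves that we use throughout. Logarithms are in base two.

\subsection{Trees with restricted coefficients}

Let $\Gamma\subset\Z$ be a finite set containing $0$ and $1$. A \emph{$\Gamma$-inequality} has the form $\bpi^Tx\le\gamma$ or $\bpi^Tx\ge\gamma$, where $\bpi\in\Gamma^n$ and $\gamma\in\R$. In particular, the bounds $0\le x_i\le1$ are $\Gamma$-inequalities. A \emph{$\Gamma$-polytope} is a subset of $[0,1]^n$ defined by finitely many $\Gamma$-inequalities.

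A \emph{$\Gamma$-tree} branches at each internal node on a disjunction $\bpi^Tx\le\pi_0$ or $\bpi^Tx\ge\pi_0+1$, where $\bpi\in\Gamma^n$ and $\pi_0\in\Z$. Its size is its number of nodes. Trees are run to completion: the LP at every leaf is infeasible, has an integral optimum, or is no better than some feasible integer solution. Multivariable branching corresponds to $\Gamma=\{0,1\}$. Balcan et al.~\cite{BPSV} also restrict $\pi_0$. We leave it free, which makes our lower bounds stronger.

\subsection{Problem formulation}

For $w\in\Z^n$ we consider the two IPs
\[
\EQ(w,b):\ \ w^Tx=b,\ x\in\{0,1\}^n,
\qquad
\KP(w,b):\ \ \max\{w^Tx: w^Tx\le b,\ x\in\{0,1\}^n\}.
\]
In $\EQ(w,b)$ we always take $b\in\Z+\frac12$. After doubling, this IP has even coefficients and an odd right-hand side, like Jeroslow's. It is infeasible, so its objective is irrelevant. Let $\size_\Gamma(w,b)$ denote the size of its smallest $\Gamma$-tree.

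For $\KP(w,b)$ we also allow \emph{$\Gamma$-cuts}. At any node, the solver may add any finite number of $\Gamma$-inequalities that hold for all feasible integer points of that node. These cuts are free and need no derivation. One definition captures both settings.

\begin{definition}[Certificates]
A \emph{$\Gamma$-certificate} for $(w,b)$ is a family of $\Gamma$-polytopes such that every $x\in\{0,1\}^n$ with $w^Tx\le b$ lies in some member, and no member meets the hyperplane $w^Tx=b$.
\end{definition}

\begin{lemma}\label{lem:cert}
Suppose that no $x\in\{0,1\}^n$ has $w^Tx=b$. A $\Gamma$-tree for $\EQ(w,b)$, or a $\Gamma$-tree with $\Gamma$-cuts for $\KP(w,b)$, yields a $\Gamma$-certificate with one member per leaf.
\end{lemma}

\begin{proof}
Associate with each leaf the polytope $R$ defined by the variable bounds and by the branching constraints and cuts on its path. Every binary $x$ with $w^Tx\le b$ follows some path to a leaf and satisfies the cuts on that path. Suppose that some $R$ meets the hyperplane. For $\EQ(w,b)$, the LP at that leaf is then feasible. For $\KP(w,b)$, the LP at that leaf has value $b$, which exceeds the value of every feasible integer solution. In neither case can the leaf be fathomed.
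\end{proof}

\begin{lemma}\label{lem:span}
Let $\Gamma\subseteq[-C,C]$, and let $R$ be a $\Gamma$-polytope that misses the hyperplane $w^Tx=b$. Let $Y\subseteq R\cap\Z^n$ be nonempty, with $|w^Ty-b|\le\tau$ for all $y\in Y$. Let $V$ be the span of all $\bpi\in\Gamma^n$ for which $\bpi^Ty$ is constant on $Y$. Then
\[
|w^Th|\le (n+1)C\tau\,\|h\|_1\qquad\text{for all } h\in V^\perp .
\]
Equivalently, some $v\in V$ satisfies $\|w-v\|_\infty\le(n+1)C\tau$.
\end{lemma}

\begin{proof}
Choose $y_0,\ldots,y_d\in Y$, with $d\le n$, that have the same affine hull as $Y$. Let $z$ be their average. Fix $h\in V^\perp$ with $\|h\|_1=1/((n+1)C)$. We claim that $z\pm h\in R$.

Consider an inequality $\bpi^Tx\le\gamma$ defining $R$; the other direction is symmetric. If $\bpi$ is constant on $Y$, then $\bpi^Th=0$, so $z\pm h$ satisfies the inequality. Otherwise the integers $\bpi^Ty_0,\ldots,\bpi^Ty_d$ are at most $\gamma$ and are not all equal. Hence $\bpi^Tz\le\gamma-1/(n+1)$, while $|\bpi^Th|\le1/(n+1)$. This proves the claim.

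We have $|w^Tz-b|\le\tau$, and the segment from $z-h$ to $z+h$ misses the hyperplane. Therefore $|w^Th|\le\tau$, and the inequality follows by scaling. The second formulation is LP duality.
\end{proof}

\section{A strict hierarchy of branching families}\label{sec:hierarchy}

Throughout this section, $D\ge1$ and $\Gamma=\{-D+1,\ldots,D\}$. We first outline the argument. We build an $m\times n$ matrix $G$ with entries in $\{-D,\ldots,D\}$ and merge its rows into a single vector $w$, so that branching on the rows refutes $w^Tx=\frac12$ quickly. By Lemma~\ref{lem:span}, if a leaf of a $\Gamma$-tree contains binary solutions of $Gx=0$, then the $\Gamma$-vectors constant on those solutions span all $m$ rows. We show that they then span many more than $m$ dimensions (Lemma~\ref{lem:matrix}), and that each surplus dimension reduces the share of solutions that the leaf can hold (Lemma~\ref{lem:flat}).

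Independent copies of a small example would not work. If $D\ge2$ and the rows have disjoint supports, then adding one common vector, the negative of the sum of their sign vectors, brings every row into $\{-D+1,\ldots,D-1\}^n$. The surplus is then a single dimension. Our rows therefore overlap heavily.

\subsection{The construction}

Let $\ell=\lfloor\log D\rfloor+1$, and assume for now that $n\ge50(\ell+1)$. Let $k\ge1$ be the largest integer with $25(k+\ell)2^k\le n$, and put
\[
m=2^k,\qquad p=k+\ell,\qquad N=8\ell m .
\]
Then $p=\Theta(\log(nD))$ and $m=\Theta(n/p)$. For $1\le t\le k$, define the $m\times m$ matrices
\[
S_t=I_{2^{t-1}}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{k-t}},
\qquad M_0=I,\qquad M_t=S_1\cdots S_t .
\]
The matrix $S_t$ splits the coordinates into $m/2$ pairs, which we call \emph{$t$-pairs}, and replaces each pair by its sum and difference. Its inverse $S_t/2$ does not increase the $\ell_\infty$ norm. Every $M_t$ has entries in $\{-1,0,1\}$, and $M_k$ is a Hadamard matrix with $M_k^{-1}=M_k/m$.

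Given a matrix $H\in\{-1,1\}^{m\times N}$, we define $G$ by listing its columns, one per variable, grouped into blocks.
\begin{enumerate}
\item \emph{Free blocks.} There are $N$ variables $y=(y_1,\ldots,y_N)$, whose columns form the matrix $DH$. Each is a block on its own.
\item \emph{Digit blocks.} For each $j\in[m]$ there is a block of $3\ell$ variables $u_i,u_i',\bar u_i$, for $0\le i<\ell$, with columns $2^ie_j$, $2^ie_j$, and $-2^ie_j$, respectively.
\item \emph{Parity blocks.} For $t=1,\ldots,k$ and each $t$-pair $j<j'$, there is a block of three variables, each with column $DM_{t-1}e_j$.
\item \emph{Slack blocks.} For each $j\in[m]$ there is a block of $14p$ variables. Half of them have column $DM_ke_j$ and half have column $-DM_ke_j$.
\end{enumerate}
This uses $(11\ell+3k/2+14p)m\le25pm\le n$ variables. We pad to $n$ variables with zero columns, each forming a block on its own. All entries of $G$ lie in $\{-D,\ldots,D\}$, and the $m$ variables named $u_0$ give an identity submatrix. Let $g_1,\ldots,g_m$ be the rows of $G$.

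\subsection{The separation}

The first lemma chooses $H$. It is the only place where we use that $-D\notin\Gamma$.

\begin{lemma}\label{lem:matrix}
There is an $H\in\{-1,1\}^{m\times N}$ with the following properties.
\begin{enumerate}
\item[(a)] Every subspace $V$ that is spanned by vectors in $\Gamma^n$ and contains $g_1,\ldots,g_m$ has $\dim V>m+m/(32p)$.
\item[(b)] At least half of all $y\in\{0,1\}^N$ satisfy $\|M_k^{-1}Hy\|_\infty\le4p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $H$ uniformly at random, and let $s=\lfloor m/(32p)\rfloor$. Suppose that (a) fails for some $V$, so that $\dim V\le m+s$. We show that $H$ then has a short description.

Let $I$ be the set of columns of the identity submatrix of $G$. The projection of $V$ to the coordinates in $I$ is all of $\R^m$. Hence there is a matrix $P\in\Gamma^{m\times n}$, with rows in $V$, whose submatrix $A$ on the columns $I$ is invertible. The rows of $P-AG$ lie in the kernel of this projection, which has dimension at most $s$. Writing $P_y$ for the submatrix of $P$ on the variables $y$, we conclude that
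\[
E=P_y-DAH\quad\text{has rank at most } s .
\]

The pair $(A,E)$ determines $H$. Indeed, all entries of $H$ are odd, so
\[
P_y\equiv E+DAJ\pmod{2D},
\]
where $J$ is the $m\times N$ all-ones matrix. The elements of $\Gamma$ are distinct modulo $2D$, so this congruence determines $P_y$. Then $H=(DA)^{-1}(P_y-E)$.

We now count the pairs. There are at most $(2D)^{m^2}\le2^{2\ell m^2}=2^{mN/4}$ choices of $A$. Each entry of $E$ is an integer of magnitude at most $2mD^2$, so it takes at most $2^{3p}$ values. The matrix $E$ is determined by the positions and entries of $s$ rows spanning its row space and $s$ columns spanning its column space. This is because the rows determine the row space, and a vector in the row space is determined by its entries in those columns. So the number of choices of $E$ is at most
\[
m^sN^s2^{3ps(m+N)}\le2^{4ps(m+N)}\le2^{8psN}\le2^{mN/4}.
\]
Thus (a) fails with probability at most $2^{-mN/2}<1/2$.

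For (b), fix $y$. Each coordinate of $M_kHy$ is a sum of at most $mN=8\ell m^2$ independent uniform signs. By Hoeffding's inequality, its magnitude exceeds $4pm$ with probability at most $2e^{-p^2/\ell}\le2e^{-4k}$. Hence $\|M_k^{-1}Hy\|_\infty>4p$ with probability at most $2^{k+1}e^{-4k}<1/8$. By Markov's inequality, (b) fails with probability at most $1/4$.
\end{proof}

Fix such an $H$. The next lemma is an analogue, for the solutions of $Gx=0$, of Odlyzko's bound on the number of binary points in a subspace~\cite{Odlyzko}. The parity blocks let all rows share their slack variables, which keeps $n$ nearly linear in $m$. Similar sum-and-difference recursions appear in coin-weighing constructions~\cite{CM}.

\begin{lemma}\label{lem:flat}
There is a random vector $x\in\R^n$ such that $Gx=0$ always, $\Pr[x\in\{0,1\}^n]\ge1/2$, and every nonempty affine subspace $F\subseteq\R^n$ satisfies
\[
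\Pr[x\in F]\le\exp\left(-\frac{n-m-\dim F}{14p}\right).
\]
\end{lemma}

\begin{proof}
We sample the blocks in the order listed. Given the earlier blocks, each block will be uniform on a set of affinely independent points. The \emph{running sum} is the contribution to $Gx$ of the variables sampled so far.

\emph{Free and padding blocks.} Each variable is uniform on $\{0,1\}$.

\emph{Digit blocks.} In block $j$, the set of variables equal to one is uniform among the following $3\ell+1$ sets:
\[
\emptyset;\quad
\{u_i,\bar u_i\},\ \{u'_i,\bar u_i\}\ \ (i<\ell);\quad
\{u_i,u'_i,\bar u_{i+1}\}\ \ (i<\ell-1);\quad
\{u_i:\text{bit $i$ of $D$ is }1\}.
\]
The last set contributes $De_j$ to the running sum, and the others contribute zero. Consider a linear form that vanishes on the indicator vectors of all these sets. The pairs and triples force its coefficients on $u_i,u_i',\bar u_i$ to be $2^i\alpha,2^i\alpha,-2^i\alpha$ for some $\alpha$. The last set then gives $D\alpha=0$. So the $3\ell+1$ points are affinely independent. After the digit blocks, the running sum is $Dz_0$ with $z_0\in Hy+\{0,1\}^m$.

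\emph{Parity blocks.} Suppose that before level $t$ the running sum is $DM_{t-1}z_{t-1}$ with $z_{t-1}\in\Z^m$. For each $t$-pair $j<j'$, choose the block uniformly among the four points of $\{0,1\}^3$ whose sum has the parity of $z_{t-1}[j]+z_{t-1}[j']$. These four points are affinely independent. Let $\sigma_t[j]$ be the sum of the block, and let $\sigma_t[j']=0$. Then $z_t=S_t^{-1}(z_{t-1}+\sigma_t)$ is integral, and the new running sum is $DM_tz_t$. Since $\|\sigma_t\|_\infty\le3$, after the last level we have
\[
\|z_k-M_k^{-1}Hy\|_\infty\le3k+1<3p .
\]
By Lemma~\ref{lem:matrix}(b), $\|z_k\|_\infty<7p$ with probability at least $1/2$.

\emph{Slack blocks.} In block $j$, consider the hyperplane of $\R^{14p}$ on which the sum of the first half of the variables minus the sum of the second half equals $-z_k[j]$. Choose the block uniformly among $14p$ affinely independent points of this hyperplane. This makes $Gx=0$. If $|z_k[j]|<7p$, we take the points to be binary. This is possible because, after complementing the second half, the binary points of the hyperplane are those with exactly $7p-z_k[j]$ ones. That number is strictly between $0$ and $14p$, so these points affinely span the hyperplane. Hence $x$ is binary with probability at least $1/2$.

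It remains to bound $\Pr[x\in F]$. Let $d_i+1\le14p$ be the number of points from which block $i$ is drawn. Then $d_i$ is the size of the block, minus one for a slack block, so $\sum_id_i=n-m$. Let $F_i$ be the projection of $F$ to the first $i$ blocks, and let $f_i=\dim F_i-\dim F_{i-1}$, so that $\sum_if_i=\dim F$. If the first $i-1$ blocks form a point of $F_{i-1}$, then the values of block $i$ that extend it to a point of $F_i$ form an affine subspace of dimension $f_i$. This subspace contains at most $f_i+1$ of the $d_i+1$ points. Therefore
\[
\Pr[x\in F]\le\prod_i\min\left\{1,\frac{f_i+1}{d_i+1}\right\}
\le\exp\left(-\sum_i\frac{\max\{d_i-f_i,0\}}{14p}\right)
\le\exp\left(-\frac{n-m-\dim F}{14p}\right).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:hierarchy}
For all integers $D\ge1$ and $n\ge3$, there is a $w\in\Z^n$, with entries of $O(n^2)$ bits, such that
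\[
\size_{\{-D,\ldots,D\}}(w,\tfrac12)\le n
\qquad\text{and}\qquad
\size_{\{-D+1,\ldots,D\}}(w,\tfrac12)\ge2^{\Omega(n/\log^3(nD))}.
\]
The hidden constants are absolute, and the small tree uses only $\pi_0\in\{-1,0\}$.
\end{theorem}

\begin{proof}
If $n<50(\ell+1)$, then $n/\log^3(nD)=O(1)$, and we take $w=e_1$, for which both sizes are three. Otherwise let
\[
L=(nD)^n,\qquad B=4nDL,\qquad w=\sum_{j=1}^mB^jg_j .
\]
The entries of $w$ have $O(mn\log(nD))=O(n^2)$ bits. We use the following estimate twice. If $\|h\|_1\le L$, $|g_j^Th|\ge1$, and $g_i^Th=0$ for all $i>j$, then
\begin{equation}\label{eq:lex}
|w^Th|\ge B^j-DL\sum_{i<j}B^i\ge B^j-2DLB^{j-1}\ge B/2=2nDL .
\end{equation}

\emph{Upper bound.} For $j=m,m-1,\ldots,1$, branch on $g_j$ with $\pi_0=-1$, and then branch on $g_j$ with $\pi_0=0$ in the child where $g_j^Tx\ge0$. Continue in the node where $g_j^Tx=0$. The nodes with $g_j^Tx\le-1$ or $g_j^Tx\ge1$ are LP-infeasible by~\eqref{eq:lex} with $h=x$. The last node has $w^Tx=0$, so it is LP-infeasible too. The tree has $4m+1\le n$ nodes.

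\emph{Lower bound.} Fix a $\Gamma$-certificate for $(w,\frac12)$. Its members cover $X=\{x\in\{0,1\}^n:Gx=0\}$, because $w^Tx=0$ on $X$. Let $R$ be a member for which $Y=R\cap X$ is nonempty, and let $V$ be as in Lemma~\ref{lem:span}.

We claim that $V$ contains every $g_j$. By Cramer's rule, $V^\perp$ is spanned by integer vectors $h$ with $\|h\|_1\le n!\,D^n\le L$. For each of them, Lemma~\ref{lem:span} with $\tau=\frac12$ gives $|w^Th|\le nDL$. Since $Gh$ is integral, \eqref{eq:lex} forces $Gh=0$. This proves the claim.

By Lemma~\ref{lem:matrix}(a), $\dim V>m+m/(32p)$. The set $Y$ lies in a translate of $V^\perp$, so the random vector of Lemma~\ref{lem:flat} falls in $Y$ with probability at most $\exp(-m/(448p^2))$. It falls in $X$ with probability at least $1/2$. The certificate therefore has at least $\frac12\exp(m/(448p^2))$ members, and $m/p^2=\Omega(n/\log^3(nD))$. Lemma~\ref{lem:cert} transfers this bound to trees. The factor $\frac12$ can be absorbed because the root LP is feasible, so that every tree has at least three nodes.
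\end{proof}

\subsection{Positive weights and small input data}

The IP can be given positive weights. Let $\kappa$ be the most likely value of $\one^Tx$ among the binary outcomes in Lemma~\ref{lem:flat}. Add the row $g_{m+1}=\one$, so that the weight vector becomes $B^{m+1}\one+w>0$, and take $b=B^{m+1}\kappa+\frac12$. Two initial multivariable branches fix $\one^Tx=\kappa$, after which the small tree is unchanged. The lower bound argument, applied to $X\cap\{\one^Tx=\kappa\}$, loses only a factor of $n+1$.

If continuous variables are allowed, the input needs no large numbers. Horner's rule in base two expresses $2w^Tx=1$ using polynomially many continuous variables and equations, with all data in $\{-1,0,1\}$. Disjunctions involve only the integer variables, and the projection of the relaxation onto them is unchanged. Both bounds of Theorem~\ref{thm:hierarchy} thus hold for this mixed IP, with $n$ counting its binary variables.

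\section{Branch-and-cut for random knapsack problems}\label{sec:random}

We now turn to random weights. We start with an upper bound that holds for all nonnegative weights.

\subsection{Branching on digits}

\begin{lemma}\label{lem:digits}
Let $w\in\{0,\ldots,W\}^n$, $b\in\Z+\frac12$, and $d=\lceil\log(W+1)/\log(C+1)\rceil$. Then $\size_{\{0,\ldots,C\}}(w,b)\le2(n+2)^d$.
\end{lemma}

\begin{proof}
Write $w=\sum_{j=0}^{d-1}(C+1)^j\bpi_j$ with $\bpi_j\in\{0,\ldots,C\}^n$. Consider a node at which $\bpi_i^Tx$ is fixed to an integer for all $i>j$. The digits below $j$ contribute a number in $[0,n(C+1)^j)$ to $w^Tx$. So the LP confines $\bpi_j^Tx$ to a half-open interval of length $n$. Branching $n+1$ times on $\bpi_j$ gives two infeasible nodes and $n$ nodes at which $\bpi_j^Tx$ is fixed to an integer. Once all digits are fixed, $w^Tx$ is an integer and the LP is infeasible. There are at most $(n+2)^d$ leaves.
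\end{proof}

For $C=1$, the same bound can be reached using only branches that cut off the current LP solution, as in~\cite{GS,BPSV}. Some $\bpi_j^Tx$ is fractional at every LP solution, and we branch on it. The leaves then correspond to disjoint nonempty boxes in $\{0,\ldots,n\}^d$.

\subsection{The lower bound}

We need two lemmas, whose proofs are in the appendix. The first says that random weights have no short approximate description. Part (a) is a form of the least common denominator condition of Rudelson and Vershynin~\cite{RV}. Part (b) is in the spirit of the use of random weights by Rothvo{\ss} and Sanit\`a~\cite{RS}.

\begin{lemma}\label{lem:generic}
Let $a$ be uniform in $[0,1]^n$.
\begin{enumerate}
\item[(a)] There is an absolute constant $\beta\in(0,1)$ such that, with probability $1-o(1)$, for every $\lambda$ with $\frac12\le|\lambda|\le2^n$, at most $n/100$ indices $i$ have $\dist(\lambda a_i,\Z)\le\beta$.
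\item[(b)] Let $I\subseteq[n]$ have size $2r$, and let $\delta>0$. The probability that $a_I$ is within $\ell_\infty$ distance $\delta$ of the span of some $r$ vectors in $\{-C,\ldots,C\}^I$ is at most $\left(4r\delta(2C+1)^{2r}\right)^r$.
\end{enumerate}
\end{lemma}

The second lemma finds a random vector in a given subspace that is small on a quarter of the coordinates but is still well spread modulo one. Its proof combines a change of basis as in Forster~\cite{Forster} with H\"older's inequality as in Hal\'asz~\cite{Halasz}.

\begin{lemma}\label{lem:spread}
For every $\eta\in(0,1)$ there is a $K_0\ge4$ with the following property. Suppose that $v_1,\ldots,v_{Kr}\in\R^r$ can be partitioned into $K\ge K_0$ bases. Then there are a set $J\subseteq[Kr]$ with $|J|\ge Kr/4$ and a random $g\in\R^r$ such that
\begin{enumerate}
\item[(a)] $\sum_{i\in J}(g^Tv_i)^2\le\eta^2Kr$ always, and
\item[(b)] $\E\prod_i|\cos\pi(u_i+g^Tv_i)|\le K^{-r/16}$ for every $u\in\R^{Kr}$.
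\end{enumerate}
\end{lemma}

We use Lemma~\ref{lem:spread} to bound the probability of an affine subspace \emph{conditioned} on the knapsack being almost exactly full. Campos et al.~\cite[Theorem~1.2]{CJMS} proved a conditioned estimate of this kind, which gains a constant factor per dimension. Here we need to gain a power of $K$ per dimension.

\begin{theorem}\label{thm:random}
There are absolute constants $c_0,c>0$ such that the following holds. Let $C\ge1$ and $W$ be integers with $\min\{\log W,n\}\ge c_0\log(nC)$, and put
\[
\rho=\frac{\min\{\log W,n\}}{\log(2C+1)} .
\]
Let $w$ be uniform in $\{1,\ldots,W\}^n$, let $b_0=\lfloor\frac12\sum_iw_i\rfloor$, and let $b\in\{b_0,b_0+\frac12\}$. With probability $1-o(1)$ as $n\to\infty$, every $\{-C,\ldots,C\}$-certificate for $(w,b)$ has at least $(2n/\rho)^{c\rho}$ members.
\end{theorem}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:generic}. Let $c_1=\beta^2/60$ and $\eta=\beta/20$, take $K_0$ from Lemma~\ref{lem:spread}, and let $\varepsilon=\min\{c_1,1/K_0\}$. Define
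\[
T=2^{\varepsilon\min\{\log W,n\}},\qquad r=\lfloor\varepsilon\rho/8\rfloor,\qquad K=\lfloor n/(2r)\rfloor .
\]
For $c_0$ large enough, $T\ge(nC)^{16}$ and $r\ge4/c_1$. We also have $T\le\min\{W,2^{c_1n}\}$, $(2C+1)^{2r}\le T^{1/4}$, and $K\ge n/(3r)\ge K_0$. Throughout, $n$ is large.

Generate $w$ as $w_i=\lceil Wa_i\rceil$ with $a$ uniform in $(0,1]^n$. Fix disjoint sets $I_1,\ldots,I_K\subseteq[n]$ of size $2r$. With $\delta=T^{-1/2}$, the event in Lemma~\ref{lem:generic}(b) occurs for some $I_j$ with probability at most $K(4rT^{-1/4})^r=o(1)$. From now on, fix an $a$ for which none of these events occurs and for which the conclusion of Lemma~\ref{lem:generic}(a) holds.

\emph{Step 1: a measure concentrated near the hyperplane.} Let $Z(x)=a^T(x-\frac12\one)$, and give each $x\in\{0,1\}^n$ the mass
\begin{equation}\label{eq:mass}
\nu(x)=2^{-n}\,Te^{-\pi T^2Z(x)^2}=2^{-n}\int_\R e^{-\pi\lambda^2/T^2}e^{2\pi\ii\lambda Z(x)}\,d\lambda .
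\end{equation}
For $u\in\R^n$, the average of $e^{2\pi\ii u^T(x-\one/2)}$ over the cube is $\phi(u)=\prod_i\cos(\pi u_i)$. We claim that if $|J|\ge n/12$ and $\|u_J\|_2^2\le\beta^2n/100$, then
\begin{equation}\label{eq:minor}
\int_{|\lambda|\ge1/2}e^{-\pi\lambda^2/T^2}|\phi(\lambda a+u)|\,d\lambda\le e^{-c_1n}.
\end{equation}
Indeed, at most $n/25$ indices in $J$ have $|u_i|>\beta/2$. So for $\frac12\le|\lambda|\le2^n$, at least $n/12-n/25-n/100=n/30$ indices have $\dist(\lambda a_i+u_i,\Z)\ge\beta/2$. Since $|\cos\pi t|\le\exp(-\pi^2\dist(t,\Z)^2/2)$, this gives $|\phi(\lambda a+u)|\le e^{-2c_1n}$. The integral is thus at most $Te^{-2c_1n}+Te^{-\pi4^n/T^2}\le e^{-c_1n}$.

The total mass is $\int e^{-\pi\lambda^2/T^2}\phi(\lambda a)\,d\lambda$. The integrand is nonnegative for $|\lambda|\le\frac12$ and is at least $\frac12$ for $|\lambda|\le1/(4\sqrt n)$. By~\eqref{eq:minor} with $u=0$, the total mass is at least $1/(4\sqrt n)-e^{-c_1n}$. The points with $|Z(x)|>\sqrt n/T$ have mass at most $Te^{-\pi n}$ in total. The map $x\mapsto\one-x$ preserves $|Z|$, and at least one of $x$ and $\one-x$ has weight at most $b_0$. Hence
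\[
X=\{x\in\{0,1\}^n: w^Tx\le b_0,\ |Z(x)|\le\sqrt n/T\}
\quad\text{satisfies}\quad \nu(X)\ge\frac1{10\sqrt n}.
\]

\emph{Step 2: each member fixes many linear forms.} Let $R$ be a member of a certificate for which $Y=R\cap X$ is nonempty, and let $V$ be as in Lemma~\ref{lem:span}. On $X$ we have $|w^Tx-b|\le W|Z(x)|+n\le2nW/T$. By Lemma~\ref{lem:span}, the $\ell_\infty$ distance from $a$ to $V$ is at most
\[
\frac{2n(n+1)C}{T}+\frac1W\le\frac{5n^2C}{T}\le\delta .
\]
The projection of $V$ to $I_j$ is spanned by vectors in $\{-C,\ldots,C\}^{I_j}$. By our choice of $a$, it has dimension greater than $r$, for every $j$. A generic $r\times n$ matrix $M$ with rows in $V$ therefore has $r$ independent columns in every $I_j$.

\emph{Step 3: each member has small mass.} Apply Lemma~\ref{lem:spread} to these $Kr\ge n/3$ columns, obtaining a set $J$ with $|J|\ge n/12$ and a random vector $g$. Let $\theta=M^Tg\in V$, and let $\theta'$ be an independent copy of $\theta$. Then $\|(\theta-\theta')_J\|_2^2\le4\eta^2n=\beta^2n/100$ always. Fix $y_0\in Y$. The function
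\[
\psi(x)=\left|\E\, e^{2\pi\ii\theta^T(x-y_0)}\right|^2=\E\, e^{2\pi\ii(\theta-\theta')^T(x-y_0)}
\]
is nonnegative, and it equals one on $Y$ because every form in $V$ is constant on $Y$. By~\eqref{eq:mass},
\[
\nu(Y)\le\sum_x\psi(x)\nu(x)\le\int_\R e^{-\pi\lambda^2/T^2}\,\E|\phi(\lambda a+\theta-\theta')|\,d\lambda\le K^{-r/16}+e^{-c_1n}.
\]
In the last step we used Lemma~\ref{lem:spread}(b), conditioned on $\theta'$, for $|\lambda|\le\frac12$, and~\eqref{eq:minor} for the remaining $\lambda$. Since $K^r\le e^{Kr}\le e^n$ and $c_1\le1/16$, we get $\nu(Y)\le2K^{-c_1r}$.

The members cover $X$, so there are at least $K^{c_1r}/(20\sqrt n)$ of them. If $r\le\sqrt n$, then $K^{c_1r/2}\ge K^2\ge n/9$. Otherwise $K^{c_1r/2}\ge2^{c_1\sqrt n}$. In both cases $K^{c_1r/2}\ge20\sqrt n$, so there are at least $K^{c_1r/2}$ members. Finally, $K\ge n/(3r)\ge2n/\rho$ and $r\ge\varepsilon\rho/16$, which completes the proof.
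\end{proof}

Combining Theorem~\ref{thm:random} with Lemmas~\ref{lem:cert} and~\ref{lem:digits} determines the tree size for the equation.

\begin{corollary}\label{cor:tight}
Fix $\alpha>0$. Suppose that $(nC)^{c_0}\le W\le2^n$ and $\log W/\log(C+1)\le n^{1-\alpha}$. For $w$ uniform in $\{1,\ldots,W\}^n$ and $\{0,\ldots,C\}\subseteq\Gamma\subseteq\{-C,\ldots,C\}$, with probability $1-o(1)$,
\[
\size_\Gamma(w,b_0+\tfrac12)=n^{\Theta(\log W/\log(C+1))},
\]
where the constants depend only on $\alpha$. With coefficients up to $W$, three nodes suffice.
\end{corollary}

\subsection{Chv\'atal's instances}

Chv\'atal's random instances~\cite{Chvatal} are the problems $\KP(w,b_0)$ with weights up to $10^{n/2}$.

\begin{corollary}\label{cor:chvatal}
Let $W\ge3^n$, and let $w$ be uniform in $\{1,\ldots,W\}^n$. With probability $1-o(1)$, every B\&C tree for $\KP(w,b_0)$ whose disjunctions and cuts have integer coefficients of magnitude at most $C$ has size
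\[
2^{\Omega(n)}\ \text{ if } C=O(1),\qquad
2^{\Omega(n\log\log n/\log n)}\ \text{ if } C=n^{O(1)},\qquad
n^{\omega(1)}\ \text{ if } C=2^{o(n)} .
\]
\end{corollary}

\begin{proof}
For a fixed binary $x$, the equation $w^Tx=b_0$ forces $\sum_i(2x_i-1)w_i\in\{-1,0\}$, which has probability at most $2/W$. So with probability $1-o(1)$, no binary $x$ satisfies it. Now apply Lemma~\ref{lem:cert} and Theorem~\ref{thm:random} with $\rho=n/\log(2C+1)$.
\end{proof}

Cover cuts and extended cover cuts, which are the subject of the experiments in~\cite{BPSV}, have coefficients in $\{0,1\}$. The first bound therefore holds for multivariable branching with all such cuts added at every node.

\subsection{Comparison to existing bounds}

Chv\'atal's lower bound is for single-variable branching. It also allows dominance and divisibility tests, which we do not model. Corollary~\ref{cor:chvatal} allows dense disjunctions and cuts, and it shows that the speedup found by Yang et al.~\cite{YBS} on structured instances does not extend to the random ones.

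The lower bounds of Fleming et al.~\cite{Fleming} for bounded coefficients do not come with small trees for larger coefficients, and those of Gl\"aser and Pfetsch~\cite{GP} hold for all coefficients. Neither gives a separation. In the other direction, Dadush and Tiwari~\cite{DT} show that any tree for an infeasible binary IP can be rebuilt with coefficients of magnitude $2^{O(n^2\log n)}$ and $O(n)$ times as many nodes. The hierarchy must therefore stop once $\log C$ reaches a polynomial in $n$. Theorem~\ref{thm:hierarchy} shows that it is strict at every step with $\log C\le n^{1/3-\varepsilon}$.

\section{Conclusions and future research}

We showed that raising the coefficient bound by one can reduce the smallest tree from nearly exponential to linear size, although it leaves the known sample complexity bound essentially unchanged. We also determined the cost of a coefficient bound on random knapsack equations over a wide range of parameters.

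Several questions remain. The first is whether Theorem~\ref{thm:hierarchy} holds for pure binary IPs with polynomially many constraints and polynomially bounded data. By Lemma~\ref{lem:digits}, a single knapsack equation cannot be such an example. The second is whether the lower bound $(2n/\rho)^{\Omega(\rho)}$ can be raised to $\min\{2^n,n^{\rho}\}^{\Omega(1)}$, which would give $2^{\Omega(n)}$ on Chv\'atal's instances for all polynomially bounded coefficients. Finally, our results concern the smallest tree. It would be interesting to know on which distributions a learned branching rule can find the savings that larger coefficients make possible.

\appendix

\section{Analysis of random weights}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
(a) By symmetry, assume $\lambda>0$. Take a grid of at most $2^{n+1}/\beta$ points in $[\frac12,2^n]$ that comes within $\beta$ of every point of this interval. If $\dist(\lambda a_i,\Z)\le\beta$, then the nearest grid point $\lambda'$ has $\dist(\lambda'a_i,\Z)\le2\beta$. For a fixed $\lambda'$, these events are independent over $i$, and each has probability at most $4\beta\lceil\lambda'\rceil/\lambda'\le12\beta$. The failure probability is therefore at most $(2^{n+1}/\beta)\cdot2^n(12\beta)^{n/100}$, which is $o(1)$ for a small enough constant $\beta$.

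(b) There are at most $(2C+1)^{2r^2}$ such spans. Fix one of them, $U$, of dimension $d\le r$. In a $d\times2r$ matrix whose rows form a basis of $U$, choose a set $I_0$ of $d$ columns whose minor has the largest magnitude. By Cramer's rule, there are numbers $\gamma_{ij}\in[-1,1]$ such that $v_i=\sum_{j\in I_0}\gamma_{ij}v_j$ for all $v\in U$ and $i\in I\setminus I_0$. If $a_I$ is within $\delta$ of $U$, then $|a_i-\sum_{j\in I_0}\gamma_{ij}a_j|\le(r+1)\delta$ for all these $i$, of which there are at least $r$. Conditioned on $a_{I_0}$, this has probability at most $(2(r+1)\delta)^r\le(4r\delta)^r$. A union bound over $U$ completes the proof.
\end{proof}

\section{Construction of the spread vector}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $N=Kr$. We may apply an invertible linear map to all the $v_i$, since the inverse transpose can be applied to $g$. By Hadamard's inequality applied to each basis, $\Phi(A)=\prod_i\|Av_i\|_2$ has a positive infimum over matrices with $|\det A|=1$. So we may assume that $\Phi(I)$ is less than twice this infimum.

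We claim that for every subspace $U$ of dimension $d\le r/4$, fewer than $N/2$ of the vectors satisfy $\dist(v_i,U)\le\|v_i\|_2/4$. Suppose otherwise. The map that scales $U$ by $1/4$ and fixes $U^\perp$ lengthens no vector, and it multiplies the lengths of at least $N/2$ of the $v_i$ by at most $8^{-1/2}$. Multiplying this map by $4^{d/r}\le\sqrt2$ gives a matrix $A$ of determinant one with
\[
\Phi(A)\le8^{-N/4}\,2^{N/2}\,\Phi(I)=2^{-N/4}\,\Phi(I)\le\Phi(I)/2 ,
\]
which is a contradiction.

Let $J$ index the $\lceil N/4\rceil$ shortest vectors. Scale all the vectors by a common factor so that $\|v_i\|_2\le1$ for $i\in J$ and $\|v_i\|_2\ge1$ for $i\notin J$. Let $h=\lceil r/4\rceil$ and $q=\lfloor K/4\rfloor$. We greedily choose $q$ disjoint sequences of $h$ indices outside $J$, such that each chosen vector is at distance more than $1/4$ from the span of its predecessors in the same sequence. At each step that span has dimension less than $r/4$, so the claim rules out fewer than $N/2$ indices. The set $J$ rules out fewer than $N/4+1$, and the earlier choices rule out at most $qh-1\le N/4-1$. So an index is always available.

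Let $\sigma=\eta/\sqrt2$ and $g_0\sim\mathcal N(0,\sigma^2I)$. Suppose that $\xi$ is a real Gaussian with standard deviation at least $\sigma/4$ and density $f$. Since $f$ is unimodal, the density of $\xi$ modulo one is at most $1+\max f\le3/\sigma$. Also $\int_0^1|\cos\pi t|^q\,dt\le\int_\R e^{-q\pi^2t^2/2}\,dt\le q^{-1/2}$. Hence
\[
\E|\cos\pi\xi|^q\le\frac{3}{\sigma\sqrt q}.
\]
Let $F_j$ be the product of $|\cos\pi(u_i+g_0^Tv_i)|$ over the $j$th sequence. Conditioned on its predecessors in that sequence, each $g_0^Tv_i$ is Gaussian with standard deviation at least $\sigma/4$. So $\E F_j^q\le(3/(\sigma\sqrt q))^h$, and H\"older's inequality gives
\[
\E\prod_i|\cos\pi(u_i+g_0^Tv_i)|\le\E\prod_{j=1}^qF_j\le\prod_{j=1}^q\left(\E F_j^q\right)^{1/q}\le\left(\frac3{\sigma\sqrt q}\right)^h .
\]

Finally, $\E\sum_{i\in J}(g_0^Tv_i)^2\le\eta^2N/2$, so by Markov's inequality $g_0$ satisfies (a) with probability at least $1/2$. Let $g$ be $g_0$ conditioned on (a). Conditioning at most doubles the expectation above. If $K_0$ is large enough in terms of $\eta$, then $6/(\sigma\sqrt q)\le K^{-1/4}$, and the expectation in (b) is at most $K^{-h/4}\le K^{-r/16}$.
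\end{proof}

\end{document}
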